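# The price of the discrepancy principle on arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrepancy principle stops a kernel learning algorithm when the training error reaches the noise level. Its known oracle inequalities require a bound on the effective ranks of the kernel matrix, which is a joint condition on the kernel and the design. We ask how much of this condition the kernel enforces by itself. For Gaussian and rational quadratic kernels on a cube, it holds on every design with a fixed constant. For Sobolev kernels of smoothness $\nu$, the best constant over all $n$-point designs has order $\log n$ if $\nu$ is not an integer, and $\log\log n$ if it is. The best factor in the oracle inequality is the square root of this quantity for gradient descent, and its cube root for Tikhonov regularization. For the latter we also determine the factor in random design, without any source condition or assumption on the design distribution.

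## 1 Introduction

### 1.1 State-of-the-art

The discrepancy principle (DP) halts an iterative algorithm once its training error has fallen to the noise variance $\sigma^2$. Blanchard, Hoffmann and Reiß (2018) analyzed it in the Gaussian sequence model. Celisse and Wahl (2020), cited below as [CW], carried the analysis over to kernel regression.

By Theorem 1 of [CW], on a fixed design the stopped estimator is as good as the best iterate, up to a factor and a remainder $\sigma^2/\sqrt n$. The factor depends on a constant $E$ such that the eigenvalues of the kernel matrix satisfy
$$\sum_{j>k}\hat\lambda_j\le E\,(k\vee1)\,\hat\lambda_{k+1},\qquad k\ge0.\tag{EVBound}$$
In other words, the $k$th effective rank of Bartlett et al. (2020) is $O(k)$. The population version, called (EffRank), is assumed in Theorems 5 and 6 of [CW].

Such conditions are common. The same tail bound at one index defines the regular kernels of Yang, Pilanci and Wainwright (2017). Blanchard, Hoffmann and Reiß (2018, Assumption S) and Blanchard and Mücke (2016) constrain ratios of eigenvalues instead. These conditions are usually checked through matching upper and lower eigenvalue bounds, which are available for well-spread designs.

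Later work on the DP treats smoothed residuals (Stankewitz, 2020; Averyanov and Celisse, 2020), conjugate gradients (Hucker and Reiß, 2024) and stochastic gradients (Jahn, Pillaud-Vivien and Schertzer, 2026). Nguyen and Mücke (2026) need only an upper bound on the effective dimension. Their benchmark is the worst-case rate under that bound, which can be far above the risk of the best iterate on the design at hand.

Upper bounds on eigenvalues and effective dimensions are known for all designs (Birman and Solomyak, 1967; Belkin, 2018; Takhanov, 2026; Janz, Akhavan and Tsybakov, 2026). They do not yield (EVBound), whose right-hand side can be arbitrarily small on a clustered design.

### 1.2 Contributions

We ask what remains of (EVBound), and of the oracle inequality, when the kernel is a standard one and the design is arbitrary. The table gives the exact worst-case orders over all designs of $n$ points in $[0,1]^d$.

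| Kernel | Best $E$ | Oracle factor, gradient descent | Oracle factor, Tikhonov |
|---|---|---|---|
| Gaussian, rational quadratic | $1$ | $1$ | $1$ |
| Sobolev, $\nu\in\mathbb N$ | $\log\log n$ | $(\log\log n)^{1/2}$ | $(\log\log n)^{1/3}$ |
| Sobolev, $\nu\notin\mathbb N$ | $\log n$ | $(\log n)^{1/2}$ | $(\log n)^{1/3}$ |

The two kernels simulated in [CW], the Gaussian kernel and $\min(x,y)$, belong to the first and last rows. In random design, [CW] bound the prediction risk under a source condition. For Tikhonov regularization we compare it with the prediction risk of the best parameter itself, for every design distribution and every regression function.

Several of our tools are borrowed. Deriving relative eigenvalue decay from multiplication operators is in the spirit of Beckermann and Townsend (2017). Counting eigenvalues by balls and annuli follows Fefferman (1983) and Grigor'yan, Netrusov and Yau (2004). Our greedy centres and dyadic shells have counterparts in clustering (Mettu and Plaxton, 2003; Har-Peled and Mazumdar, 2004), where a similar factor $\log n$ is known (Bhattacharya, Freund and Jaiswal, 2022).

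### 1.3 Outline

Section 2 describes the model, and Section 3 contains the spectral results. Sections 4 and 5 give the oracle inequalities in fixed and random design. The longer proofs are in Sections 6–8, and the appendix contains three standard facts on Sobolev spaces.

## 2 Spectral filters and discrepancy principle

### 2.1 Regression model and reproducing kernel

We observe $Y_i=f(X_i)+\epsilon_i$, $1\le i\le n$, with $X_i\in\mathcal X=[0,1]^d$. Given the design, the errors are independent and centred, with known variance $\sigma^2$ and fourth moments at most $A\sigma^4$. Design points may be repeated.

Let $K$ be a continuous positive semidefinite kernel with $K(x,x)\le M^2$ and reproducing kernel Hilbert space $\mathcal H$. For a probability measure $\mu$ on $\mathcal X$, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the integral operator $L_\mu$ of $K$ on $L^2(\mu)$, padded with zeros. When $\mu$ is the empirical measure of the design, they are the eigenvalues $\hat\lambda_j$ of $K_n=(K(X_i,X_j)/n)_{i,j}$. We consider two classes of kernels.

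**Assumption 1 (An).** There are a bounded function $\omega$, a map $\phi$ into the unit ball of $\mathbb R^{d'}$, both measurable, and numbers $p_j\ge0$, $\kappa\ge1$ such that
$$K(x,y)=\omega(x)\omega(y)\sum_{j\ge0}p_j\langle\phi(x),\phi(y)\rangle^j,\qquad \sum_{i\ge j}p_i\le\kappa p_j\quad\text{for all }j.$$

**Example 1.** Let $K(x,y)=\exp(-|x-y|^2/(2w^2))$ and $\mathcal X\subset B(x_0,\varrho)$. Then (An) holds with $\phi(x)=(x-x_0)/\varrho$, $p_j=(\varrho/w)^{2j}/j!$ and $\kappa=e^{\varrho^2/w^2}$.

**Example 2.** Put $u(x)=|x|^2+3/2$ and $\psi(x)=(|x|^2-1/2,\,2x)/u(x)$. Then
$$1+|x-y|^2=\tfrac12u(x)u(y)\big(1-\langle\psi(x),\psi(y)\rangle\big),\qquad\sup_{\mathcal X}|\psi|<1.$$
By the binomial series, $(1+|x-y|^2)^{-a}$ satisfies (An) for every $a>0$, with $d'=d+1$.

**Assumption 2 (Sob).** For some $\nu>0$ and $s=\nu+d/2$, the space $\mathcal H$ is a closed subspace of $H^s(\mathcal X)$ of finite codimension $m_0$, with an equivalent norm.

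**Example 3.** The Matérn kernel with parameter $\nu$ satisfies (Sob). The Laplace kernel and $\min(x,y)$ have $\nu=1/2$. The space $H^2([0,1]^2)$, which underlies thin-plate splines, has $\nu=1$.

### 2.2 Spectral filter learning algorithms

The estimators are $\hat f^{(t)}=n^{-1}\sum_i(g_t(K_n)\mathbf Y)_iK(X_i,\cdot)$ for $t\ge0$. Their residual vectors are $r_t(K_n)\mathbf Y$, where $r_t(\lambda)=1-\lambda g_t(\lambda)$.

**Definition 1 (Regularizer).** We call $g$ a regularizer if $t\mapsto r_t(\lambda)$ is continuous and non-increasing and, for constants $b,B>0$,
$$b(1\wedge t\lambda)\le1-r_t(\lambda)\le1\wedge Bt\lambda,\qquad t\ge0,\quad 0\le\lambda\le M^2.$$
It has *order* $q\in\mathbb N$ if $r_t(\lambda)=(1+t\lambda)^{-q}$, and order $q=\infty$ if $e^{-Bt\lambda}\le r_t(\lambda)\le e^{-bt\lambda}$.

Order $1$ is Tikhonov regularization, and higher finite orders are its iterates. Showalter's method has order $\infty$. So does gradient descent with step size $\eta<M^{-2}$, interpolated in $t$ as in [CW].

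**Definition 2 (DP stopping rule).** With $R_t=\|r_t(K_n)\mathbf Y\|_n^2$ and an emergency stop $T\in(0,\infty]$, set
$$\tau=\inf\{t\ge0:R_t\le\sigma^2\}\wedge T.$$
If $\tau=\infty$, the fitted values are defined by their limit.

### 2.3 Two effective dimensions: Motivation

For $p=1,2$ define
$$D_p(t)=\sum_{j\ge1}(1\wedge t\lambda_j)^p.$$
On a fixed design, let $b_t^2=\|r_t(K_n)\mathbf f\|_n^2$ be the squared bias and $v_t=\sigma^2n^{-1}\operatorname{tr}(I-r_t(K_n))$ the proxy variance of [CW]. Definition 1 gives
$$v_t\asymp\frac{\sigma^2}nD_1(t),\qquad \mathbf E_\epsilon\|\mathbf f-\hat{\mathbf f}^{(t)}\|_n^2\asymp b_t^2+\frac{\sigma^2}nD_2(t).\tag{2.1}$$
The DP balances the bias against $D_1$, while the risk involves $D_2$. A long block of comparable eigenvalues below $1/t$ makes $D_1$ much larger than $D_2$, and the DP then stops too early. We have to find out how long a block a design can produce.

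### 2.4 Further notation

Bold letters denote vectors of values at the design points, $\|\mathbf a\|_n^2=n^{-1}\sum_ia_i^2$, and $\mathbf E_\epsilon,\mathbf P_\epsilon$ are conditional on the design. Constants $c,C$, including those hidden in $\asymp$, may depend on $K$, $d$, $A$ and the regularizer. They never depend on $n$, $t$, $f$, $\sigma$, the design or the measure. We set
$$\Lambda(u)=\begin{cases}1&\text{under (An)},\\ \log\log(e^e+u)&\text{under (Sob) with }\nu\in\mathbb N,\\ \log(e+u)&\text{under (Sob) with }\nu\notin\mathbb N.\end{cases}$$
Finally, $\gamma=q/(2q+1)$ for $q\in\mathbb N$, and $\gamma=1/2$ for $q=\infty$.

## 3 Effective ranks: Arbitrary design

### 3.1 Analytic kernels

For the first class, (EVBound) and (EffRank) always hold.

**Theorem 1.** *Suppose that (An) holds. For every probability measure $\mu$ and every $k\ge0$,*
$$\sum_{j>k}\lambda_j\le\kappa(d'k+1)\lambda_{k+1}.$$
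*In particular, $D_1(t)\le C(1+D_2(t))$ for all $t$.*

*Proof.* Let $M_a$ be multiplication by the $a$th coordinate of $\phi$, so that $\sum_aM_a^2\preceq I$. Then $L_\mu=\sum_jp_jG_j$, where $G_0=\omega\otimes\omega$ and $G_{j+1}=\sum_aM_aG_jM_a$.

We may assume $\lambda_{k+1}>0$. Let $V$ be spanned by the first $k$ eigenvectors, and put $V'=V+\sum_aM_aV+\mathbb R\omega$. Let $P,P'$ be the projections onto $V^\perp,V'^\perp$, and set $u_j=\operatorname{tr}(PG_jP)$ and $u_j'=\operatorname{tr}(P'G_jP')$. Clearly $u_0'=0$ and $u_j'\le u_j$. Since $P'M_a=P'M_aP$, we also have
$$u'_{j+1}\le\sum_a\operatorname{tr}(M_aPG_jPM_a)\le u_j.$$
Thus $u_j-u_j'\ge\delta_j:=(u_j-u_{j-1})_+$, with $u_{-1}=0$. Using $u_j\le\sum_{i\le j}\delta_i$, we get
$$\sum_{j>k}\lambda_j=\sum_jp_ju_j\le\kappa\sum_ip_i\delta_i\le\kappa\big(\operatorname{tr}(PL_\mu P)-\operatorname{tr}(P'L_\mu P')\big).$$
As $\dim V'\le k+d'k+1$, the last difference is at most $\lambda_{k+1}+\dots+\lambda_{k+d'k+1}$. This proves the first claim. For the second, take $k=\#\{j:t\lambda_j\ge1\}\le D_2(t)$. ∎

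### 3.2 Sobolev kernels

Finite smoothness allows blocks of comparable eigenvalues.

**Example 4.** Let $K(x,y)=\min(x,y)$, and place $2^l$ observations at $2^{-l}$ for $1\le l\le L$. The nonzero eigenvalues of $nK_n$ are those of the Toeplitz matrix $(2^{-|l-l'|/2})_{l,l'\le L}$, and they lie in $[3-2\sqrt2,\,3+2\sqrt2]$. So (EVBound) requires $E\ge cL\asymp\log n$.

The next result shows that no design is worse than this one. It also shows that integer smoothness shortens the possible blocks exponentially.

**Theorem 2.** *Suppose that (Sob) holds.*

*(i) For every probability measure $\mu$ and every $t>0$,*
$$D_1(t)\le C\sqrt{\Lambda(t)}\,\big(1+D_2(t)\big).$$
*For the empirical measure of $n$ points, the same bound holds with $\Lambda(n)$ in place of $\Lambda(t)$.*

*(ii) The smallest $E$ for which (EVBound) holds on all $n$-point designs is of order $\Lambda(n)$.*

All our lower bounds use the following designs. Their block of eigenvalues starts near index $\sqrt n$, so the remainder $\sigma^2/\sqrt n$ does not hide it.

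**Proposition 1.** *Suppose that (Sob) holds, and fix $\varepsilon\in(0,1/2]$. Let $n$ be large, and let $N\ge n^{1/2+\varepsilon}$ and $1\le W\le\log n$ be integers. Put $\bar\lambda=n^{-\nu/d}/N$. There is an $N$-point design such that, with constants also depending on $\varepsilon$,*
$$\begin{aligned}\lambda_j&\le C\bar\lambda&&\text{for }j\ge C\sqrt n,\\ \lambda_j&\ge c\bar\lambda&&\text{for }j\le c\sqrt n\,\Lambda(n),\\ \lambda_j&=0&&\text{for }j\ge C\sqrt n\,\Lambda(n),\end{aligned}$$
*and some eigenvalue $\lambda_*$ lies in $[cW\bar\lambda,\,CW\bar\lambda]$.*

Both results are proved in Section 6.

## 4 DP and oracle inequality: Fixed design

### 4.1 Preliminary results

The next lemma is essentially Proposition 2.1 of Blanchard, Hoffmann and Reiß (2018), combined with the basic inequality of [CW, Lemma 4]. We repeat the argument because its steps are used later.

**Lemma 1.** *For every finite $t\in[0,T]$,*
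$$\mathbf E_\epsilon\|\mathbf f-\hat{\mathbf f}^{(\tau)}\|_n^2+\mathbf E_\epsilon|R_\tau-R_t|\le C\Big(b_t^2+v_t+\frac{\sigma^2}{\sqrt n}\Big).\tag{4.1}$$
*If $v_t>0$ and $b_t^2\le v_t/2$, then*
$$\mathbf P_\epsilon(\tau>t)\le\frac{C\sigma^2}{v_t\sqrt n}.\tag{4.2}$$

*Proof.* If $\tau>t$, then $R_t\ge R_\tau\ge\sigma^2$. If $\tau<t$, then $R_t\le R_\tau\le\sigma^2$. Since $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$ and the filters are monotone in $t$,
$$\|\hat{\mathbf f}^{(\tau)}-\hat{\mathbf f}^{(t)}\|_n^2\le|R_\tau-R_t|\le|R_t-\sigma^2|.$$
Computing the mean of $R_t$, and the variances of its linear and quadratic parts in $\boldsymbol\epsilon$, gives
$$b_t^2-2v_t\le\mathbf E_\epsilon R_t-\sigma^2\le b_t^2-v_t,\qquad\mathbf E_\epsilon|R_t-\mathbf E_\epsilon R_t|\le\frac{C\sigma^2+2\sigma b_t}{\sqrt n}.$$
The risk at $t$ is at most $b_t^2+v_t$, so (4.1) follows. Finally, $\tau>t$ implies $R_t>\sigma^2$. Markov's inequality and $b_t^2\le v_t\le\sigma^2$ then give (4.2). ∎

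### 4.2 Main oracle inequality

**Theorem 3.** *Suppose that (An) or (Sob) holds, and let the regularizer have order $q\in\mathbb N\cup\{\infty\}$.*

*(i) For every design, every $f$ and every $T\in(0,\infty]$,*
$$\mathbf E_\epsilon\|\mathbf f-\hat{\mathbf f}^{(\tau)}\|_n^2\le C\Big(\Lambda(n)^\gamma\inf_{t\le T}\mathbf E_\epsilon\|\mathbf f-\hat{\mathbf f}^{(t)}\|_n^2+\frac{\sigma^2}{\sqrt n}\Big).$$
*With $\gamma=1/2$, this holds for every regularizer.*

*(ii) Let $T=\infty$ and assume (Sob). For all large $n$ there are a design and a function $f$ with $\|\mathbf f\|_n\le\sigma$ such that*
$$\inf_{t\ge0}\mathbf E_\epsilon\|\mathbf f-\hat{\mathbf f}^{(t)}\|_n^2\le\frac{C\sigma^2}{\sqrt n},\qquad\mathbf E_\epsilon\|\mathbf f-\hat{\mathbf f}^{(\tau)}\|_n^2\ge c\,\Lambda(n)^\gamma\frac{\sigma^2}{\sqrt n}.$$

The proof is in Section 7.

### 4.3 Discussion

Some structure of the kernel is needed for a logarithmic factor. If $K_n$ has one large eigenvalue and $n-1$ equal ones, the proof of (ii) applies with $\sqrt n$ in place of $\Lambda(n)$, apart from the bound on $\|\mathbf f\|_n$. Gradient descent then loses a factor $n^{1/4}$.

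Repeated design points are not the cause of the loss. The proof of (ii) uses only $\lambda_*$ and the values of $D_1,D_2$ at two times. These are continuous in the design, so the points may be made distinct.

For kernels satisfying (An), Theorem 1 removes the hypotheses (EVBound) and (EffRank) from all results of [CW], including those on the smoothed discrepancy principle.

## 5 The random design framework

Now let $X_1,\dots,X_n$ be independent with law $\rho$, and $n\ge3$. As in [CW, Theorem 3], take $T=c_0n/\log n$, where $c_0>0$ is sufficiently small in terms of $M$. Write
$$\mathcal R_{DP}=\mathbb E\|f-\hat f^{(\tau)}\|_\rho^2,\qquad\mathcal R_{or}=\inf_{t\le T}\mathbb E\|f-\hat f^{(t)}\|_\rho^2.$$

**Theorem 4.** *Consider Tikhonov regularization.*

*(i) Under (An), or under (Sob) with $\nu\ge d/2$, every $\rho$ and every $f\in L^2(\rho)$ satisfy*
$$\mathcal R_{DP}\le C\big(\mathcal R_{or}+\sigma^2/\sqrt n\big).$$

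*(ii) Under (Sob) with $\nu<d/2$, every $\rho$ and every $f\in L^2(\rho)$ satisfy*
$$\mathcal R_{DP}\le C\big(\Lambda(n)^{1/3}\mathcal R_{or}+\sigma^2/\sqrt n\big).$$
*For all large $n$ there are $\rho$ and $f$ with $\mathcal R_{or}\le C\sigma^2/\sqrt n$ and $\mathcal R_{DP}\ge c\,\Lambda(n)^{1/3}\sigma^2/\sqrt n$.*

For the Laplace kernel in dimension $d\ge2$, the distribution-free factor is therefore exactly of order $(\log n)^{1/3}$. The proof, in Section 8, uses the variational form of the Tikhonov estimator. We do not claim a random design analogue for gradient descent.

## 6 Proofs for the spectral results

### 6.1 A reduction and two counting bounds

Let $\lambda_j^\circ$ be the eigenvalues of the form $\|h\|_\mu^2=\int h^2d\mu$ on $H^s=H^s(\mathbb R^d)$. The norm of $H^s(\mathcal X)$ is the quotient norm, so the min–max principle gives
$$c\lambda^\circ_{j+m_0}\le\lambda_j\le C\lambda_j^\circ.\tag{6.1}$$
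Passing to $\lambda_j^\circ$ thus changes $1+D_p$ by a bounded factor. In Sections 6.1 and 6.2 we may therefore take $\mathcal H=H^s$.

For a function $\theta$, write $\theta_{z,l}(x)=2^{-l\nu}\theta(2^l(x-z))$. Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. Put $\iota=1$ if $\nu\in\mathbb N$, and $\iota=0$ otherwise.

**Lemma 2.** *(i) Let finitely many functions $\varphi_i$ satisfy $\|\sum_ic_i\varphi_i\|_{H^s}^2\le C_0\sum_ic_i^2$ for all $(c_i)$. Suppose that at most $C_0$ of them are nonzero at any point. Then*
$$\sum_i\big(1\wedge t\|\varphi_i\|_\mu^2\big)^2\le C_0^2D_2(t).$$

*(ii) Let $V\subset H^s$ be closed, of codimension at most $m$, and put $v(x)=\sup\{h(x)^2:h\in V,\ \|h\|_{H^s}\le1\}$. Then*
$$D_1(t)\le\sqrt{mD_2(t)}+t\int v\,d\mu.$$

*Proof.* (i) Multiply each $\varphi_i$ by a factor at most one, so that $t\|\varphi_i\|_\mu^2$ is truncated at $1$. The hypotheses are preserved. The matrix $G=(t\langle\varphi_i,\varphi_j\rangle_\mu)$ has norm at most $C_0$, by the overlap condition. Its $j$th eigenvalue is at most $C_0t\lambda_j$, by min–max. Hence $\sum_iG_{ii}^2\le\operatorname{tr}G^2\le C_0^2D_2(t)$.

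(ii) The first $m$ terms of $D_1$ are bounded by Cauchy–Schwarz. The sum $\sum_{j>m}\lambda_j$ is at most the trace of the form $\|h\|_\mu^2$ restricted to $V$, which equals $\int v\,d\mu$. ∎

### 6.2 Proof of Theorem 2(i)

After a fixed dilation, assume that $\mathcal X$ has diameter at most $1$. Fix $t$ and put $\bar D=1+D_2(t)$. Let $\Lambda$ stand for $\Lambda(t)$, or for $\Lambda(n)$ in the case of an empirical measure.

**Step 1: Centres.** Call a closed ball $B(x,2^{-l})$, with $x\in\mathcal X$ and $l\ge0$, *heavy* if $l=0$ or if $t2^{-2l\nu}\mu(B(x,2^{-l}))\ge1$. Only finitely many levels $l$ carry heavy balls.

Going from fine to coarse levels, select greedily a maximal family of heavy balls whose doubles are disjoint. Let $Z\neq\emptyset$ be the set of their centres. At most one selected ball has level $0$. For the others, the functions $\zeta_{z,l}$ have disjoint supports and satisfy $t\|\zeta_{z,l}\|_\mu^2\ge1$. Lemmas 2(i) and 4 give
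$$|Z|\le C\bar D.$$
Put $\delta(x)=\operatorname{dist}(x,Z)$. The double of any heavy ball meets the double of a selected ball that is not larger. Hence, for $x\in\mathcal X$,
$$\delta(x)>4\cdot2^{-l}\quad\Longrightarrow\quad t2^{-2l\nu}\mu(B(x,2^{-l}))<1.\tag{6.2}$$

**Step 2: Cells.** Let $\varrho_0=4t^{-1/(2\nu)}$ and $U_0=\{x\in\mathcal X:\delta(x)\le\varrho_0\}$. Give each other point $x$ the level $l$ defined by $2\le2^l\delta(x)<4$. Then $l\ge1$ and $t2^{-2l\nu}>1$. If $\mu(\{x\})\ge1/n$, then (6.2) at level $l+2$ also gives $t2^{-2l\nu}<2^{4\nu}n$.

So, for $\mu$-almost every $x\notin U_0$, the level lies in an interval $\mathcal I$ of integers of length at most $C\log(e+t)$. For an empirical measure the length is also at most $C\log(e+n)$.

Choose sets $Z_0\subset Z_1\subset\dots$, where $Z_l$ is a maximal $2^{-l}$-separated subset of $Z$. Put $l(z)=\min\{l:z\in Z_l\}$. A *pair* is an element $(z,l)$ with $l\in\mathcal I$ and $z\in Z_l$. Assign each point of level $l$ to a nearest $z\in Z_l$, breaking ties in a fixed order. This defines disjoint cells and their weights,
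$$U_{z,l}\subset\{x:2\le2^l|x-z|\le5\},\qquad w_{z,l}=t2^{-2l\nu}\mu(U_{z,l}).$$
A cell is covered by boundedly many balls of radius $2^{-l-2}$ centred in it. By (6.2), $w_{z,l}\le C$.

**Step 3: Thick and thin pairs.** Call $(z,l)$ *thick* if some $z'\in Z$ satisfies $|l(z')-l|\le6$ and $|z'-z|\le2^{6-l}$. Otherwise call it *thin*. By the separation of $Z_l$, each $z'$ makes boundedly many pairs thick. So there are at most $C\bar D$ thick pairs.

Let $(z,l)$ be thin. Taking $z'=z$ shows that $l(z)\le l-7$. Suppose that $y\in Z$ and $|y-z|\le2^{5-l}$. Choose $z'\in Z_{l+6}$ with $|y-z'|<2^{-l-6}$. Then $|z'-z|\le2^{6-l}$, so thinness forces $l(z')\le l-7$. The separation of $Z_{l-7}$ now gives $z'=z$.

Thus no $y\in Z$ satisfies $2^{-6}\le2^l|y-z|\le32$. It follows that $\delta(x)\asymp2^{-l}$ on the shell
$$S_{z,l}=\{x:1\le2^l|x-z|\le16\}.$$
Together with the separation of $Z_l$, this shows that the shells of the thin pairs have bounded overlap.

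**Step 4: Blocks.** A *block* $J$ consists of pairs with the same $z$ and consecutive levels. Put $a_J=|J|\sum_{(z,l)\in J}w_{z,l}$. We claim that the pairs can be partitioned into $P$ blocks with
$$P\le C\bar D\Lambda,\qquad\sum_Ja_J^2\le C\bar D.\tag{6.3}$$
Let $\chi(y)=\zeta(y/8)-\zeta(y)$. This function is non-negative, equals $1$ for $2\le|y|\le8$, and vanishes outside $1\le|y|\le16$.

*Case $\nu\notin\mathbb N$.* Take every pair as a block, so that $P\le|Z||\mathcal I|\le C\bar D\Lambda$. For a thin pair, $\chi_{z,l}$ is supported in $S_{z,l}$ and $t\|\chi_{z,l}\|_\mu^2\ge w_{z,l}$. Since $w_{z,l}\le C$, Lemmas 2(i) and 4 bound the sum of $w_{z,l}^2$ over the thin pairs by $C\bar D$. The thick pairs also contribute at most $C\bar D$.

*Case $\nu\in\mathbb N$.* Here one test function can cover many levels. Call a maximal block of thin pairs a *run*. There are at most $C\bar D$ runs. Call a block $J$ *admissible* if its triple $3J$, obtained by adding $|J|$ levels on each side, lies in a run. We first show that
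$$\sum_J(1\wedge a_J)^2\le C\bar D\tag{6.4}$$
for every family of admissible blocks whose triples have bounded overlap.

Given $J$ with centre $z$, let $(u_l)$ equal $(|J|/2)^{1/2}$ on $J$ and decrease linearly to zero in $|J|$ steps on each side. Then $\sum_l(u_{l+1}-u_l)^2=1$. For $1\le i\le d$, put $\theta^i(y)=y_i^\nu\zeta(y)$ and
$$\Phi_J^i(x)=(x_i-z_i)^\nu\sum_lu_l\,\chi(2^l(x-z))=\sum_l(u_{l+3}-u_l)\,\theta^i_{z,l}(x).$$

In the second expression, the squared coefficients sum to at most $9$. Every level that occurs exceeds $l(z)$, so $z\in Z_l$. Each $(z,l)$ occurs for boundedly many $J$. Hence Lemma 4 gives the norm condition of Lemma 2(i) for the family $(\Phi_J^i)_J$.

The first expression shows that $\Phi_J^i$ is supported in the shells of $3J$, so the supports have bounded overlap. Since $\sum_iy_i^{2\nu}\ge c|y|^{2\nu}$, it also gives $\sum_it\|\Phi_J^i\|_\mu^2\ge ca_J$. Applying Lemma 2(i) for each $i$ proves (6.4).

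Now consider the triples of the admissible blocks with $a_J\ge1$. In each run, repeatedly pick the triple with the smallest right endpoint, mark that endpoint, and discard all triples containing it. The picked triples are disjoint, so (6.4) bounds the number of marks by $C\bar D$. Removing the marked pairs splits the runs into at most $C\bar D$ intervals $I$. Every block with $3J\subset I$ has $a_J<1$.

Partition each $I$, apart from its endpoints, into the maximal dyadic intervals of levels $J$ with $\operatorname{dist}(J,I^c)\ge2|J|$. Maximality gives $\operatorname{dist}(J,I^c)<5|J|$. Hence there are at most $C\log(e+|\mathcal I|)\le C\Lambda$ of them, and their triples lie in $I$ with bounded overlap. By (6.4), the sum of $a_J^2$ over these blocks, for all $I$ together, is at most $C\bar D$.

The thick pairs, the marked pairs and the endpoints form at most $C\bar D$ further singleton blocks, each with $a_J\le C$. This proves (6.3).

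**Step 5: Conclusion.** Apply Lemma 5 with $(z,\varrho_0)$ for every $z\in Z$. Apply it also with $(z,5\cdot2^{-l})$ for every block, where $z$ is its centre and $l$ its smallest level. The intersection $V$ of the resulting subspaces has codimension $m\le C(|Z|+P)$.

The function $v$ of Lemma 2(ii) satisfies $v\le C\varrho_0^{2\nu}\le C/t$ on $U_0$. It satisfies $v\le C|J|2^{-2l\nu}$ on $U_{z,l}$ for $(z,l)\in J$. By (6.3) and Cauchy–Schwarz,
$$D_1(t)\le\sqrt{m\bar D}+C+C\sum_Ja_J\le C\bar D\sqrt\Lambda.\qquad∎$$

### 6.3 Proof of Proposition 1

**The design.** Choose an integer $p$ with $k:=2^{pd}\asymp\sqrt n$, so that $2^{-2\nu p}/N\asymp\bar\lambda$. For $z$ in the grid $2^{-p}\{0,\dots,2^p-1\}^d$ and $l\ge1$, put $x_{z,l}=z+2^{-p-l}e_1$.

Let $l_i=i$ if $\nu\notin\mathbb N$, and $l_i=4^i$ if $\nu\in\mathbb N$. Let $m$ be the largest integer with $2^{2\nu l_m}\le n^{\varepsilon/2}$. Then $m\asymp\Lambda(n)$. Write $\bar s=\lceil s\rceil$ and $m_1=2\bar s+2+m_0$, so that $m\ge m_1$ for large $n$.

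At each *node* $x_{z,l_i}$, $1\le i\le m$, place $\lceil2^{2\nu l_i}l_i^{-\iota}\rceil$ observations, and $W$ times as many if $i\le m_1$. This uses at most $CkWn^{\varepsilon/2}\le N$ observations. Put the remaining ones at the origin. The rank is at most $mk+1$.

**Lower eigenvalue bounds.** If $\nu\notin\mathbb N$, let $\varphi_{z,i}=\zeta_{x,\,p+i+3}$ with $x=x_{z,i}$. If $\nu\in\mathbb N$, let $\theta(y)=y_1^\nu\zeta(y)$ and
$$\varphi_{z,i}=l_i^{-1/2}\Big(\sum_{l_i/2<l\le l_i}\theta_{z,p+l}-\sum_{l_i<l\le3l_i/2}\theta_{z,p+l}\Big).$$
Here the level ranges are disjoint for different $i$, and $\theta_{z,p+l}(x_{z,l'})=2^{-\nu(p+l')}\mathbf 1\{l\le l'\}$.

In both cases $\varphi_{z,i}$ vanishes at every node other than $x_{z,l_i}$, and
$$\varphi_{z,i}(x_{z,l_i})^2\ge c\,2^{-2\nu(p+l_i)}l_i^\iota.$$
For $h=\sum c_{z,i}\varphi_{z,i}$ we therefore have $\|h\|_\mu^2\ge c\bar\lambda\sum c_{z,i}^2$, with an extra factor $W$ if only indices $i\le m_1$ occur. Lemma 4 gives $\|h\|_{H^s}^2\le C\sum c_{z,i}^2$. Hence
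$$\lambda^\circ_{mk}\ge c\bar\lambda,\qquad\lambda^\circ_{m_1k}\ge cW\bar\lambda.\tag{6.5}$$

**Upper eigenvalue bounds.** Let $h\in H^s$ vanish at the origin, and at all $x_{z,l}$ with $1\le l\le\bar s$ or $l_m<l\le l_m+\bar s$. These are at most $2\bar sk+1$ conditions. Define $u^z\in\ell^2(\mathbb Z)$ by $u^z_l=2^{\nu(p+l)}h(x_{z,l})$ for $1\le l\le l_m+\bar s$, and $u_l^z=0$ otherwise. With the shift $(\mathsf Su)_l=u_{l+1}$, put
$$\Delta=\prod_{j=0}^{\bar s-1}(\mathsf S-2^{\nu-j}).$$
Then $(\Delta u^z)_l=0$ unless $1\le l\le l_m$.

For such $l$, the number $(\Delta u^z)_l$ is a linear combination of $h(x_{z,l}),\dots,h(x_{z,l+\bar s})$ with coefficients $O(2^{\nu(p+l)})$. This combination annihilates polynomials of degree less than $s$, because the factor $\mathsf S-2^{\nu-j}$ annihilates the sequence $2^{(\nu-j)l}$.

Let $Q_{z,l}\subset z+[0,2^{-p}]^d$ be the axis-parallel cube with edge $[x_{z,l+\bar s},x_{z,l}]$. By (A.1), $|(\Delta u^z)_l|\le C|h|_{H^s(Q_{z,l})}$. These cubes have bounded overlap, so
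$$\sum_z\|\Delta u^z\|_2^2\le C\|h\|_{H^s}^2.$$

For $a>0$ we have $\|(\mathsf S-a)u\|_2\ge|1-a|\|u\|_2$. If $\nu\notin\mathbb N$, this gives $\|u^z\|_2\le C\|\Delta u^z\|_2$.

If $\nu\in\mathbb N$, exactly one factor of $\Delta$ equals $\mathsf S-1$, and we get $\|(\mathsf S-1)u^z\|_2\le C\|\Delta u^z\|_2$. Put $y_j^2=\sum_{4^{j-1}\le l<4^j}(u^z_{l+1}-u^z_l)^2$. Since $u_1^z=0$, Cauchy–Schwarz gives $2^{-i}|u^z_{l_i}|\le\sum_{j\le i}2^{j-i}y_j$. Young's inequality then gives $\sum_il_i^{-1}(u_{l_i}^z)^2\le4\|(\mathsf S-1)u^z\|_2^2$.

In both cases,
$$\sum_{z,i}l_i^{-\iota}(u^z_{l_i})^2\le C\|h\|_{H^s}^2,$$
and therefore $\|h\|_\mu^2\le CW\bar\lambda\|h\|_{H^s}^2$. If $h$ also vanishes at the $m_1k$ nodes with $i\le m_1$, the factor $W$ disappears. Thus
$$\lambda^\circ_{2\bar sk+2}\le CW\bar\lambda,\qquad\lambda^\circ_{2m_1k}\le C\bar\lambda.\tag{6.6}$$
The proposition follows from (6.1), (6.5) and (6.6), with $\lambda_*=\lambda_{2\bar sk+2}$. ∎

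### 6.4 Proof of Theorem 2(ii)

By part (i), $D_1\le a(1+D_2)$ with $a=C\sqrt{\Lambda(n)}\ge1$. Assume $\hat\lambda_{k+1}>0$, and put $t=1/(2a\hat\lambda_{k+1})$ and $y=t\sum_{j>k}\hat\lambda_j$. Then
$$y\le D_1(t)\le a\Big(1+k+\frac y{2a}\Big).$$
Hence $\sum_{j>k}\hat\lambda_j\le4a^2(k+1)\hat\lambda_{k+1}$, which is the upper bound.

For the lower bound, use Proposition 1 with $N=n$ and $W=1$. At $k=\lceil C\sqrt n\rceil$ and for large $n$, we have $\hat\lambda_{k+1}\le C\bar\lambda$ and $\sum_{j>k}\hat\lambda_j\ge ck\Lambda(n)\bar\lambda$. ∎

## 7 Proofs for fixed-design results

Write $\Lambda=\Lambda(n)$.

*Proof of Theorem 3(i).* Fix a finite $t\le T$ and $0<\eta\le1$. Separating the eigenvalues with $t\hat\lambda_j\ge1$ from the others, and applying Theorem 1 or 2, we get
$$D_1(\eta t)\le D_2(t)+\eta D_1(t)\le C(1+\eta\sqrt\Lambda)(1+D_2(t)).\tag{7.1}$$
For a general regularizer take $\eta=1$. For order $q<\infty$ we have $b^2_{\eta t}\le\eta^{-2q}b_t^2$, and we take $\eta=\Lambda^{\gamma-1/2}$. Then $\eta^{-2q}=\eta\sqrt\Lambda=\Lambda^\gamma$. In both cases, (2.1) gives
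$$b_{\eta t}^2+v_{\eta t}\le C\Lambda^\gamma\big(\mathbf E_\epsilon\|\mathbf f-\hat{\mathbf f}^{(t)}\|_n^2+\sigma^2/n\big).$$
Apply (4.1) at time $\eta t$, and use $\Lambda^\gamma\le C\sqrt n$. ∎

*Proof of Theorem 3(ii).* By scaling, let $\sigma=1$. Use Proposition 1 with $N=n$. Take $W=\lceil\Lambda^{1-\gamma}\rceil$ if $q<\infty$, and $W=\lceil\Lambda^{1/2}\log\Lambda\rceil$ if $q=\infty$. For $t\bar\lambda\le1$, the proposition gives
$$D_1(t)\ge c\sqrt n\,\Lambda\,t\bar\lambda,\qquad D_p(t)\le C\sqrt n\,\big(1+\Lambda\cdot(t\bar\lambda)^p\big).\tag{7.2}$$
Let $t_1=\Lambda^{\gamma-1}/\bar\lambda$, so that $v_{t_1}\asymp\Lambda^\gamma/\sqrt n$. Let $\mathbf w$ be an eigenvector for $\lambda_*$ with $\|\mathbf w\|_n=1$. It lies in the range of $K_n$, so it is the vector of values of a function. Put $\mathbf f=a\mathbf w$, where $a>0$ is chosen so that $b_{t_1}^2=v_{t_1}/2$.

By (4.2), $\mathbf P_\epsilon(\tau>t_1)\to0$. On the event $\{\tau\le t_1\}$,
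$$\|\mathbf f-\hat{\mathbf f}^{(\tau)}\|_n\ge\langle\mathbf f-\hat{\mathbf f}^{(\tau)},\mathbf w\rangle_n\ge b_{t_1}-|\langle\boldsymbol\epsilon,\mathbf w\rangle_n|.$$
The last term has second moment $1/n=o(b_{t_1}^2)$. So the risk of the DP is at least $c\Lambda^\gamma/\sqrt n$.

Now let $t_2=u\Lambda^{-1/2}/\bar\lambda$ for a constant $u\ge1$. By (7.2), the variance at $t_2$ is $O(1/\sqrt n)$. It remains to bound the bias.

If $q<\infty$, then $t_1\lambda_*\asymp1$, so $a^2\le C\Lambda^\gamma/\sqrt n$. With $u=1$ we get
$$b_{t_2}^2\le Ca^2\Lambda^{-2q(1/2-\gamma)}=Ca^2\Lambda^{-\gamma}\le C/\sqrt n.$$

If $q=\infty$, then $t_1\lambda_*\asymp\log\Lambda$, so $a^2\le\Lambda^C/\sqrt n$. For a large enough constant $u$, we get $b_{t_2}^2\le a^2\Lambda^{-cu}\le1/\sqrt n$.

In both cases $a\le1$ for large $n$. ∎

## 8 Proofs for random design results

### 8.1 Bounds for the variance and bias parts

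In this section $D_1,D_2$ refer to $\rho$. Put $K_x=K(x,\cdot)$ and $\Sigma=\mathbb E\,K_X\otimes K_X$, and write
$$\beta_t^2=\|(I+tL_\rho)^{-1}f\|_\rho^2,\qquad\|h\|_{n,t}^2=\|h\|_n^2+t^{-1}\|h\|_{\mathcal H}^2.$$

We use the change of norm of [CW, Lemmas 3 and 8]. It states that, for $T\le cn$, with probability at least $1-CT\exp(-cn/T)$ every $h\in\mathcal H$ satisfies $\|h\|_\rho^2\le2\|h\|_n^2+T^{-1}\|h\|_{\mathcal H}^2$. The constants depend only on $M$.

Let $\Theta_i\ge1$ be the smallest number such that
$$\|h\|_\rho^2\le\Theta_i\Big(\frac1n\sum_{j\ne i}h(X_j)^2+\frac1T\|h\|_{\mathcal H}^2\Big)\quad\text{for all }h\in\mathcal H,$$
and let $\Theta=\min_i\Theta_i$. Then $\|h\|_\rho^2\le\Theta\|h\|_{n,t}^2$ for $t\le T$, and $\Theta_i$ is independent of $X_i$.

For small $c_0$ we have $(1\vee M^2)T\le n$, so $\Theta_i\le n$. The change of norm for $n-1$ points gives $\mathbb P(\Theta_i>4)\le Cn^{-4}$. In particular, $\mathbb E\Theta_i^2\le C$.

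**Lemma 3.** *For Tikhonov regularization and $0<t\le T$,*
$$\mathbb E\|f-\hat f^{(t)}\|_\rho^2\asymp\beta_t^2+\frac{\sigma^2}nD_2(t),\qquad\mathcal R_{DP}\le C\Big(\beta_t^2+\frac{\sigma^2}nD_1(t)+\frac{\sigma^2}{\sqrt n}\Big).$$

The leave-one-out step below follows Mourtada and Rosasco (2022). The comparison of in-sample and out-of-sample bias appears in Rosset and Tibshirani (2020).

*Proof.* Let $\bar f=\mathbf E_\epsilon\hat f^{(t)}$, which minimizes $\|f-h\|_n^2+t^{-1}\|h\|_{\mathcal H}^2$. Let $f_t$ minimize the population criterion, and put $e=f-f_t$. Then $\|e\|_\rho=\beta_t$.

**Upper bound for the bias.** For $h=\bar f-f_t$, the two first-order conditions give $\|h\|_{n,t}^2=\langle e,h\rangle_n-\langle e,h\rangle_\rho$. Hence $\|h\|_{n,t}\le\|e\|_n+\Theta^{1/2}\beta_t$. Moreover,
$$\mathbb E\,\Theta\|e\|_n^2\le\frac1n\sum_i\mathbb E\,\Theta_ie(X_i)^2\le C\beta_t^2.$$
Since $f-\bar f=e-h$, it follows that
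$$\mathbb E\,\Theta b_t^2+\mathbb E\|f-\bar f\|_\rho^2\le C\beta_t^2.\tag{8.1}$$

**Lower bound for the bias.** Put $\bar e=f-\bar f$. Compare $\bar f$ with an independent copy of itself in the empirical criterion, and take expectations. The penalties cancel, and we get $\mathbb E\|\bar e\|_n^2\le\mathbb E\|\bar e\|_\rho^2$.

The first-order condition reads $\bar f=(t/n)\sum_i\bar e(X_i)K_{X_i}$. Taking expectations gives $f=\mathbb E\bar e+tL_\rho\psi$, where $\psi(x)=\mathbb E[\bar e(X_1)\mid X_1=x]$. Applying $(I+tL_\rho)^{-1}$ and Jensen's inequality, we obtain
$$\beta_t\le\|\mathbb E\bar e\|_\rho+\|\psi\|_\rho\le2\big(\mathbb E\|\bar e\|_\rho^2\big)^{1/2}.$$

**Variance.** Let $Q=(n^{-1}\sum_{j\ge2}K_{X_j}\otimes K_{X_j}+t^{-1})^{-1}$. By the Sherman–Morrison formula, the coefficient of $\epsilon_1$ in $\hat f^{(t)}$ is $n^{-1}QK_{X_1}$ divided by $1+\langle K_{X_1},QK_{X_1}\rangle_{\mathcal H}/n\in[1,2]$. By symmetry and the independence of $Q$ and $X_1$,
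$$\mathbb E\|\hat f^{(t)}-\bar f\|_\rho^2\asymp\frac{\sigma^2}n\,\mathbb E\|\Sigma^{1/2}Q\Sigma^{1/2}\|_{\mathrm{HS}}^2.$$
The last expectation is at most $CD_2(t)$, because $Q\preceq2\Theta_1(\Sigma+t^{-1})^{-1}$. It is at least $D_2(t)/4$, by Jensen's inequality and $\mathbb EQ\succeq(\Sigma+t^{-1})^{-1}$. This proves the first claim.

**The stopped estimator.** For $t'\le t''\le T$ we have $r_{t'}-r_{t''}=(t''-t')\lambda r_{t'}r_{t''}\le T\lambda r_{t'}$. Thus, for $\lambda>0$,
$$\Big(1+\frac1{T\lambda}\Big)(r_{t'}-r_{t''})^2\le2(r_{t'}^2-r_{t''}^2).$$
Expanding in the eigenbasis of $K_n$ gives $\|\hat f^{(\tau)}-\hat f^{(t)}\|_{n,T}^2\le2|R_\tau-R_t|$. We also have $\mathbf E_\epsilon\|\hat f^{(t)}-\bar f\|_{n,t}^2=v_t$. By (4.1),
$$\mathbf E_\epsilon\|f-\hat f^{(\tau)}\|_\rho^2\le3\|f-\bar f\|_\rho^2+C\Theta\big(b_t^2+v_t+\sigma^2/\sqrt n\big).$$
Operator concavity of $x\mapsto tx/(1+tx)$ gives $\mathbb Ev_t\le\sigma^2D_1(t)/n$. Since $v_t\le\sigma^2$, we get $\mathbb E\,\Theta v_t\le C\sigma^2(D_1(t)+1)/n$. Now use (8.1). ∎

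### 8.2 Proof of Theorem 4

**Upper bounds.** We have $\beta_{\eta t}^2\le\eta^{-2}\beta_t^2$ for $\eta\le1$. Since $t\le T\le n$, inequality (7.1) holds for $\rho$ with $\Lambda=\Lambda(n)$. Lemma 3 with $\eta=\Lambda^{-1/6}$ gives the upper bound in (ii), and also (i) under (An).

Now let $\nu\ge d/2$. Apply Lemma 5 at the points of a grid with mesh of order $n^{-1/(2d)}$. The trace bound in the proof of Lemma 2(ii) gives $D_1(T)\le C(\sqrt n+Tn^{-\nu/d})\le C\sqrt n$. So (i) follows from Lemma 3.

**Lower bound.** Let $\sigma=1$, and choose $\varepsilon>0$ with $\nu/d+1/2+\varepsilon<1$. Let $\rho$ be the empirical measure of the design in Proposition 1, with $N=\lceil n^{1/2+\varepsilon}\rceil$ and $W=\lceil\Lambda^{2/3}\rceil$. Then $T\bar\lambda\to\infty$.

Put $t_1=1/(40\lambda_*)$. On $\{\Theta\le4\}$, min–max gives $\hat\lambda_j\ge\lambda_j/4-1/T$. On this event we thus have $v_{t_1}\ge c_1\Lambda^{1/3}/\sqrt n$, for some $c_1>0$.

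Let $f$ be an eigenfunction of $L_\rho$ for $\lambda_*$, with
$$\|f\|_\rho^2=a^2:=\frac{c_1\Lambda^{1/3}}{20\sqrt n}.$$
At $t_2=\Lambda^{-1/2}/\bar\lambda\le T$ we have $\beta_{t_2}^2\le Ca^2\Lambda^{-1/3}$, and $D_2(t_2)\le C\sqrt n$ by (7.2). Lemma 3 gives $\mathcal R_{or}\le C/\sqrt n$.

For large $n$, the event $\{\Theta\le4,\ \|\mathbf f\|_n^2\le10a^2\}$ has probability at least $4/5$. Fix a design in it. Then $b_{t_1}^2\le v_{t_1}/2$, so $\mathbf P_\epsilon(\tau>t_1)\le C\Lambda^{-1/3}$ by (4.2). Since $g_t=tr_t$ and $L_\rho f=\lambda_*f$, on $\{\tau\le t_1\}$ we have
$$\langle f,\hat f^{(\tau)}\rangle_\rho=\lambda_*\tau\langle\mathbf f,r_\tau(K_n)\mathbf Y\rangle_n\le\frac{a^2}4+\sup_{t\le t_1}|\langle r_t(K_n)\mathbf f,\boldsymbol\epsilon\rangle_n|.$$
Bound the supremum by its value at $t=0$ plus the integral of the absolute derivative. As $|\partial_tr_t(\lambda)|\le M^2\wedge t^{-1}$, its expectation is at most $Ca(\log n)/\sqrt n=o(a^2)$.

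Hence, for large $n$, $\langle f,\hat f^{(\tau)}\rangle_\rho\le a^2/2$ with overall probability at least $1/2$. On this event $\|f-\hat f^{(\tau)}\|_\rho\ge a/2$. Therefore $\mathcal R_{DP}\ge a^2/8$. ∎

## Appendix: Some useful Sobolev bounds

The first lemma is the easy half of the atomic decomposition of Frazier and Jawerth (1985).

**Lemma 4.** *Let $\theta\in C_c^\infty(\mathbb R^d)$, and for each $l\ge0$ let $Z_l\subset\mathbb R^d$ be $2^{-l}$-separated. For finitely supported coefficients,*
$$\Big\|\sum_l\sum_{z\in Z_l}c_{z,l}\theta_{z,l}\Big\|_{H^s}^2\le C_\theta\sum_{z,l}c_{z,l}^2.$$

*Proof.* Let $h_l$ be the inner sum and $c_l^2=\sum_zc_{z,l}^2$. Within one level the supports have bounded overlap. So $\|h_l\|_{H^m}\le C2^{l(m-s)}c_l$ for integers $m\ge0$, and by interpolation for real $m\ge0$. For $l\le l'$ this gives
$$|\langle h_l,h_{l'}\rangle_{H^s}|\le\|h_l\|_{H^{2s}}\|h_{l'}\|_{L^2}\le C2^{-s(l'-l)}c_lc_{l'}.$$
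Sum over $l,l'$ and apply Young's inequality. ∎

The second is the Sobolev embedding, with the logarithm of Brezis and Wainger (1980) at integer $\nu$.

**Lemma 5.** *For all $z\in\mathbb R^d$ and $\varrho>0$, there is a closed subspace of $H^s$ of codimension at most $C$ whose elements vanish at $z$ and satisfy*
$$h(x)^2\le C|x-z|^{2\nu}\Big(\log\frac{e\varrho}{|x-z|}\Big)^{\iota}\|h\|_{H^s}^2,\qquad0<|x-z|\le\varrho.$$

*Proof.* Take $z=0$, and let $\hat h$ be the Fourier transform of $h$. Require $\partial^\alpha h(0)=0$ for $|\alpha|<\nu$. If $\nu\in\mathbb N$, also require $\int_{|\xi|\le1/\varrho}(i\xi)^\alpha\hat h(\xi)\,d\xi=0$ for $|\alpha|=\nu$.

In the inversion formula for $h(x)$, we may then subtract from $e^{i\xi\cdot x}$ its Taylor terms of degree less than $\nu$. For integer $\nu$ we may also subtract the term of degree $\nu$ on $\{|\xi|\le1/\varrho\}$. The remainder $F(\xi)$ satisfies $|F(\xi)|\le C(|x||\xi|)^j$, where

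- $j=\lceil\nu\rceil-1$ for $|\xi|>1/|x|$;
- $j=\lceil\nu\rceil$ for $1/\varrho<|\xi|\le1/|x|$;
- $j=\lceil\nu\rceil+\iota$ for $|\xi|\le1/\varrho$.

Hence $\int|F(\xi)|^2|\xi|^{-2\nu-d}d\xi\le C|x|^{2\nu}(\log(e\varrho/|x|))^\iota$. The claim follows from Cauchy–Schwarz. ∎

Finally, we use the Bramble–Hilbert lemma of real order (Dupont and Scott, 1980), combined with the Sobolev embedding and scaling. For every cube $Q$ of side $\ell$ and every $h\in H^s$, there is a polynomial $\pi$ of degree less than $s$ with
$$\sup_Q|h-\pi|\le C\ell^\nu|h|_{H^s(Q)}.\tag{A.1}$$
Here $|h|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm. Its square is an integral over $Q$ or $Q\times Q$. Therefore $\sum_Q|h|_{H^s(Q)}^2\le C\|h\|_{H^s}^2$ for every family of cubes with bounded overlap.

## References

- Y. Averyanov and A. Celisse (2020). Early stopping and polynomial smoothing in regression with reproducing kernels. arXiv:2007.06827.
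- P. Bartlett, P. Long, G. Lugosi and A. Tsigler (2020). Benign overfitting in linear regression. *PNAS* 117.
- B. Beckermann and A. Townsend (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38.
- M. Belkin (2018). Approximation beats concentration? An approximation view on inference with smooth radial kernels. *COLT*.
- A. Bhattacharya, Y. Freund and R. Jaiswal (2022). On the k-means/median cost function. *Inform. Process. Lett.* 177.
- M. Birman and M. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.
- G. Blanchard, M. Hoffmann and M. Reiß (2018). Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 6; arXiv:1606.07702.
- G. Blanchard and N. Mücke (2016). Kernel regression, minimax rates and effective dimensionality: beyond the regular case. arXiv:1611.03979.
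- H. Brezis and S. Wainger (1980). A note on limiting cases of Sobolev embeddings and convolution inequalities. *Comm. PDE* 5.
- [CW] A. Celisse and M. Wahl (2020). Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. arXiv:2004.08436. Numbering follows the April 2020 version.
- T. Dupont and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- C. Fefferman (1983). The uncertainty principle. *Bull. Amer. Math. Soc.* 9.
- M. Frazier and B. Jawerth (1985). Decomposition of Besov spaces. *Indiana Univ. Math. J.* 34.
- A. Grigor'yan, Y. Netrusov and S.-T. Yau (2004). Eigenvalues of elliptic operators and geometric applications. *Surveys in Differential Geometry* IX.
- S. Har-Peled and S. Mazumdar (2004). On coresets for k-means and k-median clustering. *STOC*.
- L. Hucker and M. Reiß (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.
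- T. Jahn, L. Pillaud-Vivien and A. Schertzer (2026). Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273.
- D. Janz, A. Akhavan and A. Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- R. Mettu and C. G. Plaxton (2003). The online median problem. *SIAM J. Comput.* 32.
- J. Mourtada and L. Rosasco (2022). An elementary analysis of ridge regression with random design. *C. R. Math.* 360.
- M. Nguyen and N. Mücke (2026). A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017.
- S. Rosset and R. J. Tibshirani (2020). From fixed-X to random-X regression: bias-variance decompositions, covariance penalties, and prediction error estimation. *JASA* 115.
- B. Stankewitz (2020). Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* 14.
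- R. Takhanov (2026). On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.
- Y. Yang, M. Pilanci and M. Wainwright (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. *Ann. Statist.* 45.
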